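# Limits of Random Perturbation Design in Black-Box Problems: A Transition at the First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian-aided random perturbation (HARP; Zhu, 2020) uses a scalar gain and lets the perturbation covariance depend on past queries. We study how much this freedom can give at a prescribed query radius, under additive independent noise or isotropic linear common noise. Let $H$ be the Hessian at the minimizer and $n_k$ the accumulated precision of the observations.

For smooth strongly convex losses with negligible differencing bias, we construct a history-dependent covariance that makes the unaveraged iterate asymptotically normal, with the smallest covariance trace that Gaussian noise permits. Its $L^p$ error is at most $(1+o(1))\operatorname{tr}(H^{-1})\,n_k^{-1/2}$ for every $p<1$.

This cannot in general be extended to $p=1$. On quadratics we prove a first-moment lower bound for all history-dependent unbiased perturbation laws and all deterministic vanishing gain sequences. For $H=\operatorname{diag}(1,d,\dots,d)$, the best error constant jumps from less than $2$ for $p<1$ to $(1+o(1))\sqrt d/2$ for $1\le p\le2$. At $p=2$ we find the best constant exactly for every $H$. If the horizon is known, a matrix-exponential covariance schedule comes arbitrarily close to the efficient constant in mean square as well.

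**Keywords:** stochastic approximation, simultaneous perturbation, last iterate, lower bound, stabilization by noise

## 1. Introduction

Simultaneous perturbation stochastic approximation (SPSA; Spall, 1992) estimates a gradient from two noisy loss values along an isotropic random direction. Zhu (2020) proposed HARP, which gives that direction an estimated inverse-Hessian covariance, and noted that no theory identifies the best perturbation. This paper studies that question with the perturbation law allowed to depend on the whole history.

The goal is to minimize $L(\theta)=\mathbb E\,\ell(\theta,\omega)$ over $\mathbb R^d$, $d\ge2$. From a fixed $\hat\theta_0$, the recursion is

$$
\hat\theta_k=\hat\theta_{k-1}-a_ky_km_k,\qquad
y_k=\frac{\ell(\hat\theta_{k-1}+c_k\Delta_k,\omega_k^+)-\ell(\hat\theta_{k-1}-c_k\Delta_k,\omega_k^-)}{2c_k}. \tag{1}
$$

The gain $a_k$ is a scalar. The perturbation $\Delta_k$ and the update direction $m_k$ satisfy

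$$
\mathbb E_k[m_k\Delta_k^T]=I,\qquad \|\Delta_k\|\le1, \tag{2}
$$

where $\mathbb E_k$ conditions on the past. The first condition is Zhu's. It makes $y_km_k$ unbiased for the gradient of a quadratic, so the perturbation cannot precondition the mean step. The second condition fixes the query radius at $c_k$. Without it, the effect of additive noise could be reduced merely by querying farther away.

### 1.1 Prior Work and Our Contribution

Sadegh and Spall (1998) optimized SPSA over perturbations with independent, identically distributed components. Chen et al. (2021) compared fixed direction laws for averaged iterates, and Ma and Huang (2025) minimized the variance of a single gradient estimate. Zhu (2020) derived the limit law of (1) when the perturbation covariance converges.

Outside the class (1), the usual routes to efficiency are matrix gains (Spall, 2000) and averaging (Polyak and Juditsky, 1992). Yu et al. (2023) found the exact Hessian-dependent minimax constant for quadratics. Hong et al. (2026) found the rate, up to constants, under a Lipschitz Hessian. Both papers use inverse-Hessian steps.

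The closest lower bound for scalar gains concerns first-order methods. Ge et al. (2019) gave least-squares instances with condition number $\kappa$ on which the last iterate of stochastic gradient descent loses a factor $\kappa/\log\kappa$ in expected excess loss infinitely often. With a known horizon, they and Pan et al. (2022) reduce the loss to at most a logarithmic factor. In that setting the noise is given. In (1) the algorithm shapes the noise and may do so by feedback.

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $H$, and put

$$
d_H=\sum_i\sqrt{\lambda_1/\lambda_i},\qquad
V=\min_{0<\beta<\lambda_1}\frac1{4\beta}\Big(\sum_i(\lambda_i-\beta)^{-1/2}\Big)^2. \tag{3}
$$

The table gives our results for the constant multiplying $n_k^{-1/2}$ in the $L^p$ error of the last iterate.

| Setting | Constant | Covariance used for the upper bound |
|---|---|---|
| No horizon, $p<1$ | at most $\operatorname{tr}H^{-1}$ | $\propto H^{-1}$, with rare feedback steps |
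| No horizon, $1\le p\le2$ | between $(\sqrt{d_H}-1)^2/(2\lambda_1)$ and $d_H/\lambda_1$ | $\propto(H-\beta I)^{-1/2}$ |
| No horizon, $p=2$ | exactly $\sqrt V$ | $\propto(H-\beta I)^{-1/2}$ |
| Known horizon, $p=2$ | arbitrarily close to $\operatorname{tr}H^{-1}$ | $\propto e^{-sH}$, where $s$ is the remaining total gain |

The lower bounds hold on every strictly convex quadratic, for deterministic gains tending to zero. The upper bounds hold for smooth strongly convex losses when the differencing bias is negligible. This is the regime in which Zhu compares HARP with SPSA.

To our knowledge, these are the first lower bounds specific to (1) that cover arbitrary history-dependent perturbations, and the first constructions that make its last iterate efficient through the perturbation covariance.

### 1.2 Notation Convention

The minimizer is $\theta^*$. We write $x_k=\hat\theta_k-\theta^*$ and $H=\nabla^2L(\theta^*)\succ0$, with orthonormal eigenvectors $e_i$. Norms are Euclidean for vectors and spectral for matrices.

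The history before iteration $k$ is $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. A quantity indexed by $k$ is *predictable* if it is $\mathcal F_k$-measurable. Limits in $k$ are taken with the problem fixed. The letter $C$ denotes constants independent of $k$.

## 2. Motivation and Description of the Designs

### 2.1 Motivation Behind the Designs

Under (2), the perturbation law controls only the fluctuation around the mean step. Two uses of this control go beyond a fixed covariance.

(i) *Feedback.* Multiplying a vector by $1+U$, with $U$ small and centered, reduces the $p$th moment of its length exactly when $p<1$. Extra noise along the line from the iterate to a better estimate therefore draws the iterate toward that estimate. This is stabilization by noise (Mao, 1994); see also Gurel-Gurevich et al. (2014) on controlled martingales. At $p=1$ the effect vanishes, while (2) forces noise across that line, which increases the length.

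(ii) *Timing.* Noise injected when a total gain $s$ remains is damped by $e^{-sH}$ before the horizon. The queries at that time should favor the directions in which it survives. The covariance $e^{-sH}$ does so, and its integral over $s\ge0$ is HARP's $H^{-1}$.

### 2.2 Algorithm Description

Let $S=\sum_is_iv_iv_i^T\succ0$ have trace one, with $v_i$ orthonormal. The *sign design* for $S$ is

$$
\Delta=\sum_i\sqrt{s_i}\,\xi_iv_i,\qquad m=S^{-1}\Delta, \tag{4}
$$

where the $\xi_i$ are independent uniform signs. It satisfies (2), with

$$
\|\Delta\|=1,\qquad \operatorname{Cov}\Delta=S,\qquad \mathbb E[mm^T]=S^{-1},\qquad \|m\|^2=\operatorname{tr}S^{-1}.
$$

At a common radius, SPSA takes $S=I/d$, and HARP takes $S\propto\hat H_k^{-1}$ for a Hessian estimate $\hat H_k$. All our constructions use (4).

Below, $1/w_k$ is the variance of the noise in $y_k$, and $n_k=\sum_{j\le k}w_j$.

**Algorithm 1 (steered covariance).** Put $\kappa_k=2+\log\log(k+2)$ and $z_0=0$. For $k=1,2,\dots$:

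1. Draw an independent $\chi_k\sim\mathrm{Bernoulli}(1/\kappa_k)$.
2. If $\chi_k=1$ and $0<\|z_{k-1}\|\le\log(k+2)$, set
$$
v_1=\frac{z_{k-1}}{\|z_{k-1}\|},\qquad s_1=\big(\sqrt d+\kappa_k\|z_{k-1}\|\big)^{-2},\qquad
S_k=s_1v_1v_1^T+\frac{1-s_1}{d-1}(I-v_1v_1^T).
$$
Otherwise set $S_k=\hat H_k^{-1}/\operatorname{tr}\hat H_k^{-1}$.
3. Apply (1) with $a_k=a/k$ and the sign design for $S_k$.
4. Set $z_k=\sqrt{n_k}(\hat\theta_k-\tilde\theta_k)$, where
$$
\tilde\theta_k=\frac1{n_k}\sum_{j\le k}w_j\Big(\hat\theta_{j-1}-\frac{1-\chi_j}{1-1/\kappa_j}\,y_j\hat H_j^{-1}m_j\Big).
$$

The auxiliary estimate $\tilde\theta_k$ is an average of Newton points. It affects the iterate only through $S_k$.

**Algorithm 2 (exponential covariance).** Fix a horizon $K$ and parameters $\eta\in(0,1)$ and $T>0$. Let $k_0$ be the first index with $n_{k_0}\ge\eta n_K$.

1. Run SPSA with gain $a/k$ through iteration $k_0$.
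2. Put $\hat H=\hat H_{k_0+1}$, $f(s)=\operatorname{tr}e^{-s\hat H}$ and $\Phi=\int_0^Tf$. For $k_0\le k\le K$, define $s_k\in[0,T]$ by
$$
\int_0^{s_k}f=\Phi\,\frac{n_K-n_k}{n_K-n_{k_0}}.
$$
3. For $k_0<k\le K$, apply (1) with $a_k=s_{k-1}-s_k$ and the sign design for $S_k=e^{-s_k\hat H}/f(s_k)$.

Fitting the gains to the spectrum follows Pan et al. (2022). Here the covariance varies along with them.

## 3. Performance Metric

### 3.1 Noise and Rate of Convergence

Throughout, $c_k=ck^{-\gamma}$ with $0<\gamma<1/2$.

**Assumption A.1 (Noise).** The noise at iteration $k$ is independent of the past and of $(\Delta_k,m_k)$. One of the following holds.

- **IID:** $\ell(\theta,\omega)=L(\theta)+\omega$. The $\omega_k^\pm$ are i.i.d. and centered, with variance $\sigma^2>0$ and all moments finite. Put $w_k=2c_k^2/\sigma^2$ and $\tau=1-2\gamma$.
- **Common random numbers (CRN):** $\ell(\theta,\omega)=L(\theta)+\omega^T\theta$, with $\omega_k^+=\omega_k^-\sim\mathcal N(0,\sigma^2I)$, and $\|\Delta_k\|=1$. Put $w_k=\sigma^{-2}$ and $\tau=1$.

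On a quadratic, the unit norm in the CRN case is no restriction, because $y_km_k$ is unchanged under $(\Delta_k,m_k)\mapsto(t\Delta_k,m_k/t)$. In both cases,

$$
y_k=\bar y_k+w_k^{-1/2}\varepsilon_k,\qquad n_k\sim kw_k/\tau\asymp k^\tau. \tag{5}
$$

Here $\bar y_k$ is the noise-free difference quotient. The $\varepsilon_k$ are i.i.d. and symmetric, with variance one. We measure a scheme by

$$
\mathcal E_p=\limsup_{k\to\infty}\sqrt{n_k}\,\big(\mathbb E\|x_k\|^p\big)^{1/p},
$$

which is nondecreasing in $p$.

### 3.2 The Efficiency Benchmark

The next statement is the classical A-optimal design bound. Yu et al. (2023) prove its analogue for excess loss. We include it to fix the meaning of "efficient."

**Proposition 1.** Assume A.1 with Gaussian noise. Let $L$ be quadratic with known $H$, and let $\theta^*\sim\mathcal N(0,I)$. Suppose the query centers and the perturbations $\|\Delta_j\|\le1$ are chosen from past $y$'s and independent randomness. Then, for $0<p\le2$, every estimate $\check\theta_k$ based on these data satisfies

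$$
\big(\mathbb E\|\check\theta_k-\theta^*\|^p\big)^{1/p}\ge\frac{(\mathbb E|Z|^p)^{1/p}\operatorname{tr}H^{-1}}{\sqrt{n_k+\operatorname{tr}H^{-2}}},\qquad Z\sim\mathcal N(0,1).
$$

The factor $(\mathbb E|Z|^p)^{1/p}$ equals one at $p=2$ and always exceeds $1/2$.

## 4. Convergence Results

### 4.1 Lower Bounds

**Assumption A.2 (Scheme).** The gains are deterministic, positive, and tend to zero. The pair $(\Delta_k,m_k)$ has any conditional law satisfying $\mathbb E_k\|m_k\|<\infty$ and (2).

That law may depend on the history, on $H$, and even on $\theta^*$. It need not converge, and $m_k$ need not be linear in $\Delta_k$ or uniformly bounded. The gains need not be monotone.

**Theorem 1 (First Moment).** Let $L$ be quadratic with Hessian $H\succ0$. Under A.1 and A.2,

$$
\mathcal E_1\ge\frac{(\sqrt{d_H}-1)^2}{2\lambda_1}.
$$

**Theorem 2 (Second Moment).** Under the same assumptions, $\mathcal E_2\ge\sqrt V$.

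Taking $\beta=\lambda_1/2$ in (3) gives $\sqrt V\le d_H/\lambda_1$, and Proposition 2 below attains $\sqrt V$. Thus Theorem 1 is sharp within a factor $8$ when $d_H\ge4$, and within a factor $2+o(1)$ as $d_H\to\infty$.

**Remark 1.** In the IID case, the proof of Theorem 2 uses only $\mathbb E\|\Delta_k\|^2\le1$, so it also covers Gaussian perturbations. Theorem 1 uses the almost sure bound.

### 4.2 Upper Bounds

**Assumption A.3 (Loss).** We have $\mu I\preceq\nabla^2L\preceq MI$ with $\mu>0$, and $\nabla^2L$ is $D$-Lipschitz. Either $D=0$ or $4\gamma>\tau$.

The last inequality reads $\gamma>1/6$ for IID noise and $\gamma>1/4$ for CRN noise.

**Assumption A.4 (Hessian Estimate).** The matrices $\hat H_k$ are predictable and symmetric, with spectrum in $[\mu,M]$. Moreover, $\mathbb E\|\hat H_k-H\|=O(k^{-\delta_0})$ for some $\delta_0>0$.

**Lemma 1 (Moments).** Assume A.1–A.3, with $a_k=a/k$ and $a\lambda_1>\tau/2$. Suppose $\|m_k\|\le\Gamma_k=C\log^r(k+2)$ for some $r\ge0$. Then $\|x_k\|_{L^q}=O(\Gamma_kn_k^{-1/2})$ for every finite $q$.

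**Discussion of A.4.** Given $\mu$ and $M$, one can meet A.4 with $O(\sqrt k)$ extra queries. When $k$ is a power of two, form all second differences at the current iterate with step $k^{-1/12}$. Average each over $\lceil\sqrt k\rceil$ repetitions, and clip the eigenvalues to $[\mu,M]$. The expected error is $O(k^{-1/12}+\mathbb E\|x_k\|)$. Lemma 1 bounds the last term without assuming that $\hat H_k$ is accurate.

The next proposition is the mean-square form of Zhu's asymptotic covariance formula.

**Proposition 2 (Convergent Covariances).** Assume A.1 and A.3. Take $a_k=\tau/(2\beta k)$ with $0<\beta<\lambda_1$. Use sign designs for predictable, uniformly positive definite $S_k$ that converge in probability to a fixed $S$. Then

$$
n_k\mathbb E\|x_k\|^2\to\frac1{4\beta}\operatorname{tr}\big[(H-\beta I)^{-1}S^{-1}\big]. \tag{6}
$$

The limit equals $V$ when $\beta$ is the minimizer in (3) and $S\propto(H-\beta I)^{-1/2}$.

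So history dependence cannot improve on the best fixed covariance in mean square. Below the first moment it can.

**Theorem 3 (Efficiency by Steering).** Assume A.1, A.3 and A.4, and let $a\lambda_1>\tau/2$. Under Algorithm 1, $\hat\theta_k\to\theta^*$ almost surely, and

$$
\sqrt{n_k}\,(\hat\theta_k-\theta^*)\xrightarrow{\ \mathrm{dist.}\ }\mathcal N\big(0,\ \operatorname{tr}(H^{-1})\,H^{-1}\big).
$$

The moments of order $p<1$ of the norm also converge. In particular, $\mathcal E_p\le\operatorname{tr}H^{-1}$ for all $p\in(0,1)$.

**Remark 2.** Algorithm 1 has $\|m_k\|=O(\log^2k)$, whereas Zhu assumes a moment bound uniform in $k$. Some growth of $\|m_k\|$ is necessary in general. With bounded $m_k$ and these gains, Lemma 1 makes $n_k\|x_k\|^2$ uniformly integrable. On a quadratic, Theorem 2 then forces any limit law to have second moment at least $V$.

**Theorem 4 (Efficiency at a Known Horizon).** Under the assumptions of Theorem 3, Algorithm 2 satisfies

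$$
\limsup_{K\to\infty}n_K\mathbb E\|x_K\|^2\le\frac{(\operatorname{tr}H^{-1})^2}{1-\eta}+\frac{C_0}{\eta}e^{-2\lambda_1T},
$$

where $C_0$ does not depend on $\eta$ or $T$.

Choosing $\eta$ small and then $T$ large brings this bound arbitrarily close to $(\operatorname{tr}H^{-1})^2$. If $\hat H=H$, the gains and covariances are deterministic. Their dependence on $K$ is what places them outside Theorem 2.

### 4.3 Comparison with HARP and SPSA

Let $V_{\rm HARP}$ and $V_{\rm SPSA}$ be the minima of (6) over $\beta$, for $S=H^{-1}/\operatorname{tr}H^{-1}$ and $S=I/d$ respectively.

**Corollary 1.** For every $H\succ0$,

$$
\frac{d\operatorname{tr}H^{-1}}{4\lambda_1}\le V_{\rm HARP}\le V_{\rm SPSA}\le\frac{d\operatorname{tr}H^{-1}}{\lambda_1}\le d\,(\operatorname{tr}H^{-1})^2 .
$$

At equal radius and with tuned gains, HARP therefore improves the mean-square constant of SPSA by a factor of at most four, whatever the condition number. Zhu's comparison uses the unnormalized covariances $H^{-1}$ and $I$, which have different radii. The corollary also shows that HARP is within a factor $d$ of the efficiency benchmark.

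## 5. Two Illustrations

Both examples are quadratics. We let $d\to\infty$ after $k\to\infty$.

### 5.1 The Jump at the First Moment

Let $H=\operatorname{diag}(1,d,\dots,d)$, so that $\operatorname{tr}H^{-1}<2$ and $d_H\sim\sqrt d$. Taking $\beta=1-d^{-1/2}$ in (3) gives $\sqrt V\le(1+o(1))\sqrt d/2$. By Theorem 1, Proposition 2 and Theorem 3, the infimum over all schemes in A.2 satisfies

$$
\inf\mathcal E_p<2\quad(0<p<1),\qquad\quad \inf\mathcal E_p=(1+o(1))\frac{\sqrt d}2\quad(1\le p\le2).
$$

Hence neither the range $p<1$ in Theorem 3 nor the constant $1/2$ in Theorem 1 can be improved.

### 5.2 The Distance from HARP to the Optimum

Let $H=\operatorname{diag}(1,d^3,\dots,d^3)$. Then (3) and (6) give

$$
V\to1,\qquad V_{\rm HARP}\sim d/4,\qquad V_{\rm SPSA}\sim d.
$$

So the factor four in Corollary 1 is sharp, and a different fixed covariance improves HARP by a factor of order $d$.

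## 6. Concluding Remarks

What perturbation design can achieve depends on how the error is measured. In distribution, the covariance alone can make a scalar-gain recursion efficient. From the first moment onward, recursions with deterministic gains and no horizon can lose a factor that grows with the dimension. Knowing the horizon removes that loss in mean square.

Algorithm 1 serves to locate this boundary. We make no finite-sample claim for it, and in practice one could report its auxiliary estimate directly.

Three cases remain open here:

1. Lower bounds with data-dependent gains.
2. The endpoint $\gamma=1/6$ for non-quadratic losses under IID noise, where the bias enters the constant.
3. Anisotropic CRN noise.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
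- X. Chen, Z. Lai, H. Li, Y. Zhang. Online statistical inference for stochastic optimization via Kiefer–Wolfowitz methods. arXiv:2102.03389, 2021.
- K. L. Chung. On a stochastic approximation method. *Ann. Math. Statist.* 25, 1954.
- R. Ge, S. M. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.
- O. Gurel-Gurevich, Y. Peres, O. Zeitouni. Localization for controlled random walks and martingales. *Electron. Commun. Probab.* 19, 2014.
- P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
- M. Hong, J. D. Lee, Q. Yu. Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429, 2026.
- S. Ma, H. Huang. Revisiting zeroth-order optimization: minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975, 2025.
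- X. Mao. Stochastic stabilization and destabilization. *Systems Control Lett.* 23, 1994.
- R. Pan, H. Ye, T. Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. *ICLR*, 2022.
- B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
- P. Sadegh, J. C. Spall. Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 43, 1998.
- J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37, 1992.
- J. C. Spall. Adaptive stochastic approximation by the simultaneous perturbation method. *IEEE Trans. Automat. Control* 45, 2000.
- Q. Yu, Y. Wang, B. Huang, Q. Lei, J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. *NeurIPS*, 2023.
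- J. Zhu. Hessian inverse approximation as covariance for random perturbation in black-box problems. arXiv:2011.13166, 2020.

## Appendix A. Supplementary Proofs

We use the following elementary fact, a form of Chung's (1954) lemma. Suppose $0<b_k<1$ for large $k$ and $\sum b_k=\infty$. Then

$$
u_k\le(1-b_k)u_{k-1}+b_k(B+o(1))\quad\Longrightarrow\quad\limsup u_k\le B. \tag{7}
$$

If the hypothesis holds with equality, then $u_k\to B$. We also use $\sum_{k\le K}w_k/n_k\le\log n_K+O(1)$.

### Proof of Proposition 1

The observations are linear in $\theta^*$ with Gaussian noise. So the posterior is Gaussian, with covariance $B=H^{-1}Q^{-1}H^{-1}$, where $Q=H^{-2}+\sum_{j\le k}w_j\Delta_j\Delta_j^T$. By Cauchy–Schwarz,

$$
(\operatorname{tr}H^{-1})^2\le\operatorname{tr}B\,\operatorname{tr}Q\le\operatorname{tr}B\,\big(n_k+\operatorname{tr}H^{-2}\big).
$$

Anderson's (1955) inequality says that translating a centered Gaussian cannot increase the probability of a centered ball. Hence the posterior risk is at least $\mathbb E(\sum_ib_iZ_i^2)^{p/2}$, where the $b_i$ are the eigenvalues of $B$ and the $Z_i$ are standard normal. By concavity of $t^{p/2}$, this is at least $(\operatorname{tr}B)^{p/2}\,\mathbb E|Z|^p$. Finally, $(\mathbb E|Z|^p)^{1/p}\ge\exp(\mathbb E\log|Z|)>0.52$. ∎

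### Proof of Theorem 1

Suppose $\mathcal E_1<\Lambda<\infty$. Since $n_k/n_{k-1}\to1$, we have $\mathbb E\|x_{k-1}\|\le\Lambda n_k^{-1/2}$ for large $k$. On a quadratic, $\bar y_k=\Delta_k^THx_{k-1}$ and $\mathbb E_kx_k=(I-a_kH)x_{k-1}$.

**Step 1: the flattest direction requires a large total gain.** For large $k$, Jensen's inequality gives

$$
\mathbb E|e_1^Tx_k|\ge(1-a_k\lambda_1)\,\mathbb E|e_1^Tx_{k-1}|.
$$

These expectations are positive, because $e_1^Tm_k$ is not almost surely zero and $\varepsilon_k$ is nondegenerate. They are also $O(n_k^{-1/2})$. Taking logarithms and using $a_k\to0$, we obtain

$$
\liminf_{K\to\infty}\frac{\sum_{k\le K}a_k}{\log n_K}\ge\frac1{2\lambda_1}. \tag{8}
$$

**Step 2: transverse noise increases the length.** Partition the eigenvectors into groups. Group $j$ has size $N_j$, largest eigenvalue $l_j$, and orthogonal projector $P_j$.

Fix $j$ and $k$. Write $P_jx_{k-1}=\rho_jv$, where $\rho_j\ge0$ and $v$ is a predictable unit vector in the range of $P_j$. Put $Q=P_j-vv^T$ and

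$$
\phi(y)=\|\rho_jv-a_kyP_jm_k\|-v^T(\rho_jv-a_kyP_jm_k).
$$

Then

$$
\|P_jx_k\|=v^Tx_k+\phi(y_k),\qquad \mathbb E_k[v^Tx_k]\ge(1-a_kl_j)\rho_j .
$$

The function $\phi$ is convex and nonnegative, with $\phi(0)=0$. It is therefore nondecreasing in $|y|$ on each half-line.

Apply the triangle inequality to the two planar vectors $(\rho_j\mp a_ky\,v^Tm_k,\ a_k|y|\,\|Qm_k\|)$. This gives

$$
\frac{\phi(y)+\phi(-y)}2\ge\sqrt{\rho_j^2+a_k^2y^2\|Qm_k\|^2}-\rho_j. \tag{9}
$$

The right side does not involve the radial component $v^Tm_k$, which is why steering cannot help.

Fix $\delta\in(0,1)$ and define

$$
A_k=\{\sqrt{w_k}\,\lambda_d\|x_{k-1}\|\le\delta\},\qquad \psi=\min\{(|\varepsilon_k|-\delta)_+,\,1/\delta\},\qquad \alpha_\delta=\mathbb E\psi^2 .
$$

Then $\mathbb P(A_k)\to1$, and $\alpha_\delta\uparrow1$ as $\delta\downarrow0$. On $A_k$ we have $\sqrt{w_k}\,|\bar y_k|\le\delta$. Average over the sign of $\varepsilon_k$ and use the monotonicity of $\phi$. On $A_k$, the average of $\phi(y_k)$ is then at least the right side of (9) at $y=w_k^{-1/2}\psi$.

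For $\rho,u\ge0$ and $0\le t\le\sqrt\delta$,

$$
\sqrt{\rho^2+u^2}-\rho\ \ge\ tu-\rho\big(1-\sqrt{1-t^2}\big)\ \ge\ tu-\tfrac{1+\delta}2\,\rho t^2 .
$$

We apply this with $\rho=\rho_j$, $u=a_kw_k^{-1/2}\psi\|Qm_k\|$ and

$$
t=\psi\,\|P_j\Delta_k\|\,h_j\sqrt{\frac{w_k}{n_k}},\qquad h_j=\sqrt{\frac{l_j}{\lambda_1(q_j+\delta)}},\qquad q_j=\mathbb E_k\|P_j\Delta_k\|^2 .
$$

This choice is allowed for large $k$, because $t\to0$ uniformly.

By (2),

$$
\mathbb E_k\big[\|P_j\Delta_k\|\,\|Qm_k\|\big]\ge\mathbb E_k[\Delta_k^TQm_k]=\operatorname{tr}Q=N_j-1 .
$$

Also $\mathbb E_kt^2\le l_jw_k/(\lambda_1n_k)$. Using $\phi\ge0$ outside $A_k$, we conclude that

$$
\mathbb E_k\|P_jx_k\|\ge\rho_j-l_j\rho_j\Big(a_k+\frac{(1+\delta)w_k}{2\lambda_1n_k}\Big)+\mathbb 1_{A_k}\,\frac{\alpha_\delta a_k}{\sqrt{n_k}}\,(N_j-1)h_j. \tag{10}
$$

**Step 3: combining the groups.** Put $G=\sum_j(N_j-1)l_j^{-1/2}$. We claim that $\Lambda\ge G/(2\sqrt{\lambda_1})$, and we may assume $G>0$. Discard the groups with $N_j=1$, and define

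$$
b_j=\big((N_j-1)l_j^{-1/2}/G\big)^{1/2},\qquad Y_k=\sum_j\frac{b_j}{l_j}\,\mathbb E\|P_jx_k\| .
$$

Since $\sum b_j^2=1$, we have $\sum b_j\rho_j\le\|x_{k-1}\|$, and $\sqrt{n_k}\,Y_k$ is bounded for large $k$.

Since $\sum q_j\le1$, Jensen's inequality with weights $b_j^2$ gives

$$
\sum_j\frac{b_j}{l_j}(N_j-1)h_j=\frac G{\sqrt{\lambda_1}}\sum_jb_j^2\Big(\frac{q_j+\delta}{b_j^2}\Big)^{-1/2}\ge\frac G{\sqrt{\lambda_1(1+d\delta)}} .
$$

This holds for every history. Put $G_\delta=(1-\delta)\alpha_\delta G/\sqrt{\lambda_1(1+d\delta)}$. Multiply (10) by $b_j/l_j$, sum over $j$, and take expectations. For large $k$,

$$
\sqrt{n_k}\,Y_k-\sqrt{n_{k-1}}\,Y_{k-1}\ \ge\ \sqrt{n_k}\,(Y_k-Y_{k-1})\ \ge\ (G_\delta-\Lambda)a_k-\frac{(1+\delta)\Lambda}{2\lambda_1}\cdot\frac{w_k}{n_k}.
$$

The partial sums of the left side are bounded. If $G_\delta>\Lambda$, divide the sums by $\log n_K$ and use (8) to get $G_\delta-\Lambda\le(1+\delta)\Lambda$. If $G_\delta\le\Lambda$, the same inequality is trivial. Letting $\delta\to0$ proves the claim.

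**Step 4: choosing the groups.** Since $d\ge2$, we have $d_H>1$. Let $r=\sqrt{d_H}/(\sqrt{d_H}-1)$. For $j\ge1$, put $e_i$ in group $j$ when $r^{j-1}\le\sqrt{\lambda_i/\lambda_1}<r^j$. Summing over the nonempty groups,

$$
\sqrt{\lambda_1}\,G\ge\sum_j(N_j-1)r^{-j}\ge\frac{d_H}r-\frac1{r-1}=(\sqrt{d_H}-1)^2 .
$$

Letting $\Lambda\downarrow\mathcal E_1$ completes the proof. ∎

### Proof of Theorem 2

Suppose $\mathcal E_2^2<\Lambda<\infty$. Put

$$
p_{k,i}=\mathbb E(e_i^Tx_k)^2,\qquad v_{k,i}=\mathbb E(e_i^Tm_k)^2,\qquad R_k=\sum_ip_{k,i}.
$$

For large $k$ we have $R_{k-1}\le\Lambda/n_k$. Integrating out $\varepsilon_k$ and applying Jensen's inequality gives

$$
p_{k,i}\ge(1-a_k\lambda_i)^2p_{k-1,i}+a_k^2v_{k,i}/w_k. \tag{11}
$$

By (2) and Cauchy–Schwarz, $1\le v_{k,i}\,\mathbb E(e_i^T\Delta_k)^2$. Hence $\sum_i1/v_{k,i}\le1$. In particular, $p_{k,i}$ and $v_{k,i}$ are positive and finite for large $k$.

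Let $\beta$ attain the minimum in (3). Put $t_i=(\lambda_i-\beta)^{-1/2}$ and $F=\sum t_i$. The first-order condition is $\beta\sum t_i^3=F$. So the weights $\pi_i=\beta t_i^3/F$ satisfy

$$
\sum_i\pi_i=1,\qquad\sum_i\pi_i\lambda_i=2\beta,\qquad\Big(\sum_i\pi_i^{1/3}\Big)^3=\beta F^2=4\beta^2V .
$$

Let $Z_k=\sum_i\pi_iv_{k,i}/p_{k-1,i}$. Hölder's inequality with three factors gives

$$
4\beta^2V\le Z_k\,R_{k-1}\sum_i1/v_{k,i}\le Z_kR_{k-1}. \tag{12}
$$

Put $\Psi_k=\sum_i\pi_i\log p_{k,i}$ and $u_i=a_k^2v_{k,i}/(w_kp_{k-1,i})$, and fix $\delta>0$. For large $k$, (11) gives $p_{k,i}/p_{k-1,i}\ge(1-a_k\lambda_i)^2(1+u_i)$. Therefore

$$
\Psi_{k-1}-\Psi_k\le4(1+\delta)\beta a_k-\sum_i\pi_i\log(1+u_i).
$$

If some $u_i>\delta$, the right side is negative for large $k$, because $a_k\to0$. Otherwise $\log(1+u_i)\ge u_i/(1+\delta)$ for all $i$. Maximizing over $a_k$ and using (12), the right side is then at most

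$$
4(1+\delta)\beta a_k-\frac{a_k^2Z_k}{(1+\delta)w_k}\le(1+\delta)^3\,\frac{4\beta^2w_k}{Z_k}\le(1+\delta)^3\,\frac\Lambda V\cdot\frac{w_k}{n_k}.
$$

Summing over $k$ gives $-\Psi_K\le(1+\delta)^3(\Lambda/V)\log n_K+O(1)$. On the other hand, $-\Psi_K\ge-\log R_K\ge\log n_K-O(1)$. Letting $K\to\infty$ and then $\delta\to0$ yields $\Lambda\ge V$. ∎

### Proof of Lemma 1

Write $g_k=\nabla L(\hat\theta_{k-1})$. Taylor's theorem gives $|\bar y_k-\Delta_k^Tg_k|\le Dc_k^2$. By A.3, $Dc_k^2=O(k^{-\delta_1}n_k^{-1/2})$ for some $\delta_1>0$.

Put $\varsigma_k=\Gamma_kn_k^{-1/2}$ and $h=x_k-x_{k-1}$. By (2) and (5),

$$
\|\mathbb E_kh+a_kg_k\|\le\frac{C\varsigma_k}k,\qquad
\|h\|\le\frac{C\Gamma_k}k\|x_{k-1}\|+\frac{C\varsigma_k}{\sqrt k}\,(1+|\varepsilon_k|).
$$

In particular, all moments of $x_k$ are finite. For even $q\ge2$,

$$
\|x+h\|^q\le\|x\|^q+q\|x\|^{q-2}x^Th+C_q\big(\|x\|^{q-2}\|h\|^2+\|h\|^q\big).
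$$

Let $u_k=\mathbb E\|x_k\|^q$. By Young's inequality, for any $\delta>0$ and all large $k$,

$$
u_k\le\Big(1+\frac\delta k\Big)u_{k-1}-q\,\mathbb E\big[a_k\|x_{k-1}\|^{q-2}x_{k-1}^Tg_k\big]+\frac{C_{q,\delta}\,\varsigma_k^q}k. \tag{13}
$$

So far we have used only that $a_k$ is predictable and $0\le a_k\le C/k$.

Now take $a_k=a/k$ and insert $x_{k-1}^Tg_k\ge\mu\|x_{k-1}\|^2$. Let $\nu=\frac12\min(a\mu,\tau/2)$. Applying (7) to $k^{q\nu}u_k$ gives $u_k=O(k^{-q\nu})$ for every even $q$. Consequently, for each $r_0>0$, the quantity $\mathbb E[\|x_k\|^q;\|x_k\|>r_0]$ decays faster than any power of $k$.

Choose $\lambda'\in(\tau/(2a),\lambda_1)$. Then choose $r_0$ so that $x_{k-1}^Tg_k\ge\lambda'\|x_{k-1}\|^2$ whenever $\|x_{k-1}\|\le r_0$. Now (13) gives

$$
u_k\le\Big(1-\frac{qa\lambda'-\delta}k\Big)u_{k-1}+\frac{C\varsigma_k^q}k .
$$

We have $\varsigma_{k-1}^q/\varsigma_k^q=1+(q\tau/2+o(1))/k$, and $qa\lambda'-\delta>q\tau/2$ for small $\delta$. Applying (7) to $u_k/\varsigma_k^q$ finishes the proof. ∎

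For later use, the same Taylor bound gives the linearization

$$
x_k=(I-a_kH)x_{k-1}-a_kw_k^{-1/2}\varepsilon_km_k-a_k(r_k+r_k'). \tag{14}
$$

Here $r_k=\mathbb E_k[\bar y_km_k]-Hx_{k-1}$ is predictable, and $r_k'=\bar y_km_k-\mathbb E_k[\bar y_km_k]$ is a martingale difference. They satisfy

$$
\|r_k\|\le D\big(\|x_{k-1}\|^2+\Gamma_kc_k^2\big),\qquad \|r_k'\|\le2\Gamma_k\big(M\|x_{k-1}\|+Dc_k^2\big).
$$

Whenever the conclusion of Lemma 1 holds, it follows that for every finite $q$,

$$
\|r_k\|_{L^q}=o(n_k^{-1/2}),\qquad\|r_k'\|_{L^q}=O(\Gamma_k^2n_k^{-1/2}). \tag{15}
$$

### Proof of Proposition 2

Lemma 1 applies with $a=\tau/(2\beta)$ and constant $\Gamma_k$. Bounded convergence gives $\mathbb E[m_km_k^T]\to S^{-1}$. Put $u_k=n_k\mathbb E(e_i^Tx_k)^2$. By (5), (14) and (15),

$$
u_k=\Big(1-\frac{2a\lambda_i-\tau}k\Big)u_{k-1}+\frac1k\Big(\frac{a^2}\tau\,e_i^TS^{-1}e_i+o(1)\Big).
$$

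By (7), $u_k\to e_i^TS^{-1}e_i/(4\beta(\lambda_i-\beta))$. Summing over $i$ gives (6). The last assertion follows by substitution. ∎

### Proof of Theorem 3

In this proof, $\mathbb E_k$ also averages over $\chi_k$. Let $J_k=\mathbb 1\{0<\|z_{k-1}\|\le\log(k+2)\}$. By (4),

$$
m_k=m_k^0+\chi_kJ_k\,\kappa_k\xi_{k,1}\,z_{k-1}, \tag{16}
$$

where $m_k^0$ is uniformly bounded. Hence Lemma 1 and (15) apply with $\Gamma_k=C\log^2(k+2)$. Almost sure convergence follows from Lemma 1 and the Borel–Cantelli lemma.

**Step 1: the auxiliary estimate is efficient.** Write $\tilde x_k=\tilde\theta_k-\theta^*=n_k^{-1}\sum_{j\le k}w_j\zeta_j$, where

$$
\zeta_j=x_{j-1}-\frac{1-\chi_j}{1-1/\kappa_j}\,y_j\hat H_j^{-1}m_j .
$$

When $\chi_j=0$, the design is HARP's and $m_j$ is bounded. Therefore

$$
\|\mathbb E_j\zeta_j\|\le C\big(\|\hat H_j-H\|\,\|x_{j-1}\|+D\|x_{j-1}\|^2+Dc_j^2\big).
$$

The error $\hat H_j-H$ is bounded, so by A.4 it decays polynomially in every $L^q$. With Lemma 1, this shows that $\mathbb E_j\zeta_j=o(n_j^{-1/2})$ in $L^4$. Since $\sum_{j\le k}w_jn_j^{-1/2}\le2\sqrt{n_k}$, the conditional means contribute $o(1)$ to $\sqrt{n_k}\,\tilde x_k$ in $L^4$.

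The martingale differences $\sqrt{w_j}(\zeta_j-\mathbb E_j\zeta_j)$ equal

$$
-\frac{1-\chi_j}{1-1/\kappa_j}\,\varepsilon_j\hat H_j^{-1}m_j+o(1)\quad\text{in }L^4.
$$

So they are bounded in $L^4$, and their conditional covariances converge in $L^1$ to $B^*=\operatorname{tr}(H^{-1})H^{-1}$. Lyapunov's condition holds because $\sum_{j\le k}w_j^2/n_k^2\to0$. These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Together with Burkholder's inequality, it gives

$$
\sqrt{n_k}\,\tilde x_k\xrightarrow{\ \mathrm{dist.}\ }\mathcal N(0,B^*),\qquad\sup_k\|\sqrt{n_k}\,\tilde x_k\|_{L^4}<\infty. \tag{17}
$$

In particular, $\|z_k\|_{L^4}=O(\Gamma_k)$. It remains to show that $\mathbb E\|z_k\|^p\to0$ for $p<1$.

**Step 2: a recursion for $z_k$.** Combine (14) and (16) with the identities

$$
\tilde x_k-\tilde x_{k-1}=\frac{w_k}{n_k}(\zeta_k-\tilde x_{k-1}),\qquad x_{k-1}=\tilde x_{k-1}+\frac{z_{k-1}}{\sqrt{n_{k-1}}}.
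$$

For $k\ge2$ this gives

$$
z_k-z_{k-1}=\frac1k\big(-W_kz_{k-1}+\varrho_k\big)+\frac1{\sqrt k}\big(\nu_k+U_kz_{k-1}\big). \tag{18}
$$

The terms are as follows.

- The matrix $W_k=kI-\sqrt{n_k/n_{k-1}}\,(kI-aH)$ tends to $aH-\frac\tau2I\succ0$.
- The scalar $U_k=-\sigma_k\kappa_k\chi_kJ_k\xi_{k,1}\varepsilon_k$ comes from the second term of (16), with $\sigma_k=a\sqrt{n_k/(kw_k)}\to a/\sqrt\tau$. It satisfies $\mathbb E_kU_k=0$ and $\mathbb E_kU_k^2=\sigma_k^2\kappa_kJ_k$.
- The predictable vector $\varrho_k$ collects the terms in $\tilde x_{k-1}$, $r_k$ and $\mathbb E_k\zeta_k$.
- The martingale difference $\nu_k$ collects the terms in $\varepsilon_km_k^0$, $r_k'$ and $\zeta_k-\mathbb E_k\zeta_k$.

By (15) and Step 1, $\varrho_k$ and $\nu_k$ are bounded in $L^4$.

For $p,\delta\in(0,1]$, let $f(z)=(\delta^2+\|z\|^2)^{p/2}$. Its derivatives of orders one to three are bounded, and so is $\nabla^2f(z)z$. With $s=\delta^2/(\delta^2+\|z\|^2)$, we have $sf(z)\le\delta^p$, and differentiation gives

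$$
z^T\nabla^2f(z)z=pf(z)(1-s)\big[(2-p)s-(1-p)\big]\le-p(1-p)f(z)+3\delta^p. \tag{19}
$$

Expand $f(z_k)$ to second order using (18). The third-order remainder has expectation $o(1/k)$, since the third moment of the increment is $k^{-3/2}$ times at most a power of $\log k$. The second-order terms without $U_k$ contribute $O(1/k)$. By Cauchy–Schwarz, those linear in $U_k$ contribute $O(\sqrt{\kappa_k}/k)$. Writing $F_k=\mathbb Ef(z_k)$ and $z=z_{k-1}$, we obtain

$$
k(F_k-F_{k-1})=-\mathbb E\big[\nabla f(z)^TW_kz\big]+\frac{\sigma_k^2\kappa_k}2\,\mathbb E\big[z^T\nabla^2f(z)z;\ \|z\|\le\log(k+2)\big]+O(\sqrt{\kappa_k}). \tag{20}
$$

The implied constant may depend on $p$ and $\delta$.

**Step 3: a first-moment bound.** Take $p=\delta=1$. For some $b>0$ and all large $k$,

$$
\nabla f(z)^TW_kz\ge b\|z\|^2/f(z)\ge b\,(f(z)-1).
$$

By (19) and (20), $F_k\le(1-b/k)F_{k-1}+C\kappa_k/k$. Since $\kappa_k$ is increasing, induction gives $\mathbb E\|z_k\|=O(\kappa_k)$.

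**Step 4: contraction for $p<1$.** Fix $p<1$ and $\delta\le1$. By Step 3,

$$
\mathbb E\big[f(z);\ \|z\|>\log(k+2)\big]\le2\log^{p-1}(k+2)\;\mathbb E\|z\|\to0 .
$$

The first term on the right of (20) is nonpositive for large $k$. Hence (19) and (20) give

$$
F_k\le(1-b_k)F_{k-1}+b_k\Big(\frac{3\delta^p}{p(1-p)}+o(1)\Big),\qquad b_k=\frac{p(1-p)\sigma_k^2\kappa_k}{2k}.
$$

By (7), $\limsup\mathbb E\|z_k\|^p\le3\delta^p/(p(1-p))$. Since $\delta$ is arbitrary, $\mathbb E\|z_k\|^p\to0$.

Finally, $\sqrt{n_k}\,x_k=z_k+\sqrt{n_k}\,\tilde x_k$, so (17) gives the limit law. The $p$th moments converge by (17) and the inequality $\big|\|u+v\|^p-\|v\|^p\big|\le\|u\|^p$. By Jensen's inequality, their limit is at most $(\operatorname{tr}B^*)^{p/2}=(\operatorname{tr}H^{-1})^p$. ∎

### Proof of Theorem 4

Fix $\eta$ and $T$. Then $k_0\asymp K$ and $n_{k_0}\sim\eta n_K$. By Proposition 2, $n_{k_0}\mathbb E\|x_{k_0}\|^2$ tends to a constant $C_0$ that does not depend on $\eta$ or $T$.

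The gains and covariances of the second phase are $\mathcal F_{k_0+1}$-measurable. Put $\Pi_k=\prod_{k<j\le K}(I-a_jH)$. The following estimates hold uniformly over the second phase and over all $\hat H$ with spectrum in $[\mu,M]$:

$$
a_k=\frac{(1+o(1))\,\Phi w_k}{(1-\eta)\,n_Kf(s_k)}=O(1/K),\qquad \|m_k\|=O(1),\qquad \Pi_k=e^{-s_kH}+O(1/K).
$$

Apply (13) with its nonpositive drift term dropped. This extends the bound $\|x_k\|_{L^q}=O(n_K^{-1/2})$ from $k_0$ to $K$. So (15) holds throughout the second phase, with constant $\Gamma_k$.

Iterating (14) gives

$$
x_K=\Pi_{k_0}x_{k_0}-\sum_{k_0<k\le K}a_kw_k^{-1/2}\varepsilon_k\Pi_km_k+o(n_K^{-1/2})\quad\text{in }L^2 .
$$

Indeed, the $r_k$ terms are negligible because $\sum a_k=T$. The $r_k'$ terms are orthogonal, and $\sum a_k^2=O(1/K)$.

The two leading terms are orthogonal. The second moment of the first, multiplied by $n_K$, is at most $C_0\eta^{-1}e^{-2\lambda_1T}+o(1)$.

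For the second term, use $S_k^{-1}=f(s_k)e^{s_k\hat H}$. Its conditional second moment, multiplied by $n_K$, is

$$
\begin{aligned}
n_K\sum_k\frac{a_k^2}{w_k}\operatorname{tr}\big(\Pi_k^2S_k^{-1}\big)
&=\frac\Phi{1-\eta}\sum_ka_k\operatorname{tr}\big(e^{-2s_kH}e^{s_k\hat H}\big)+o(1)\\
&=\frac\Phi{1-\eta}\int_0^T\operatorname{tr}\big(e^{-2sH}e^{s\hat H}\big)\,ds+o(1).
\end{aligned}
$$

The main term is a bounded continuous function of $\hat H$. By A.4, its expectation tends to

$$
\frac1{1-\eta}\Big(\int_0^T\operatorname{tr}e^{-sH}\,ds\Big)^2\le\frac{(\operatorname{tr}H^{-1})^2}{1-\eta}.
$$

Adding the two contributions proves the theorem. ∎

### Proof of Corollary 1

By (6), the constants for HARP and SPSA at a given $\beta$ are

$$
\frac1{4\beta}\Big(\sum_i\frac1{\lambda_i}\Big)\Big(\sum_i\frac{\lambda_i}{\lambda_i-\beta}\Big)\qquad\text{and}\qquad\frac d{4\beta}\sum_i\frac1{\lambda_i-\beta}.
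$$

The first is at least $d\operatorname{tr}H^{-1}/(4\lambda_1)$. Both $1/\lambda_i$ and $\lambda_i/(\lambda_i-\beta)$ are nonincreasing in $i$, so Chebyshev's sum inequality shows that the first constant is at most the second. At $\beta=\lambda_1/2$, the second is at most $d\operatorname{tr}H^{-1}/\lambda_1$. Finally, $1/\lambda_1\le\operatorname{tr}H^{-1}$. ∎
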